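\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\rb}{\mathrm{b}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the guidance rate for\\ weak-residual estimation of Doob's $h$-transform}
\author{Claude}
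\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of the drift that steers a diffusion model from its data law $p_0$ to a tilted law proportional to $w\,p_0$. Suchkov proved that least squares over a neural network class, penalized by a weak PDE residual, recovers this drift with squared error $\varepsilon_n^{\rs/(\rs+4)}$. Here $\rs$ is the order of a finite negative moment of $w$, and $\varepsilon_n$ is $n^{-2(\beta-1)/(2(\beta-1)+d)}$ up to logarithms. We give a short, self-contained proof for the same estimator, classes and tuning, under the same assumptions. Local Taylor polynomials show that the trial class contains a function within $1/n$ of the target. Bernstein's inequality on one finite net controls the empirical objective, and an integration by parts in time bounds the gradient error. The argument also lowers the logarithmic factor from $\log^8$ to $\log^5$, and gives the exponent $\rs/(\rs+2)$ when the clipping level is retuned.
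\end{abstract}

\section{Introduction}

A diffusion model \citep{song} generates samples from a law $p_0$ on $\R^d$ by reversing a noising process, here
\[
dX_\tau=-X_\tau\,d\tau+\sqrt2\,dB_\tau,\qquad X_0\sim p_0,\qquad 0\le\tau\le T.
\]
If $p_\tau$ is the density of $X_\tau$, the reversed process has drift $x+2s(t,x)$, where $s=\nabla\log p_{T-t}$ is the score. Suppose that the score is known and that we want samples from $q_0\propto w\,p_0$ for a given weight $w$. The drift must then be corrected by $2g^*$, where
\[
g^*:=\nabla\log h^*,\qquad h^*(t,x):=\E[w(X_0)\mid X_{T-t}=x].
\]
The field $g^*$ is called the guidance.

Regression estimates the values of $h^*$, but the guidance also requires its gradient. Suchkov \citep{suchkov} controls the gradient through the equation
\begin{equation}\label{eq:pde}
\partial_th^*+(x+2s)\cdot\nabla h^*+\Delta h^*=0,
\end{equation}
adding to the least-squares risk a penalty in which a second network tests the weak form of \eqref{eq:pde}. The main result of that paper, Theorem 5.3, is a high-probability rate for the resulting estimate of $g^*$. Its proof, the only one we know of, occupies Appendices B--H there. Our purpose is to prove the theorem by elementary means.

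\paragraph{Contribution.}
Theorem \ref{thm:main} contains Theorem 5.3 of \citep{suchkov}. Beyond calculus and basic probability, its proof uses only the scalar Bernstein inequality. There are three simplifications.
\begin{itemize}
\item \emph{Approximation error is negligible.} The function $h^*$ is smooth in $(t,x)$ jointly, and the prescribed network size is a positive power of $n$. Taylor polynomials of a large fixed degree therefore reach accuracy $1/n$ with a vanishing fraction of the budget (Lemma \ref{lem:approx}). This replaces the holomorphic extension, the Chebyshev expansion in time and the Sobolev approximation theory of \citep{guhring}. No bias has to be balanced against variance.
\item \emph{The energy estimate is applied to a difference of two networks.} After multiplication by a time weight, such a difference is itself a test function, so coercivity takes a few lines (Lemma \ref{lem:energy}). In \citep{suchkov} the estimate is applied to $\hat h-h^*$, and the part outside the test class calls for further integrations by parts and bounds on derivatives of the score. We also need no stochastic calculus.
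\item \emph{One deviation bound suffices.} The three empirical terms of the objective are all inner products, and a single union bound treats them together (Lemma \ref{lem:dev}). This replaces chaining, local Rademacher complexities, a Talagrand-type inequality and peeling.
\end{itemize}

\subsection*{Related work}

\textbf{Guidance estimation.} Chang et al.\ \citep{chang} obtain rates with a gradient penalty and a weight bounded away from zero. The estimator studied here is due to \citep{suchkov}. So are several ideas that we keep and reprove: the weak form, the weighted energy identity, the inclusion of differences of trial functions in the test class, the explicit maximization along rays of that class, and the use of negative moments in the clipping step.

\textbf{Adversarial estimation.} Testing an equation against the difference between the computed solution and a good member of the trial class is the classical argument behind C\'ea's lemma. Versions of it appear for conditional moment models in \citep[Theorem 1]{dikkala}, and for the weak adversarial networks of \citep{zang} in \citep{bertoluzza}; see also \citep[Remark 5.6]{sau}. Our comparison step follows this pattern.

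\textbf{Approximation and concentration.} Gluing local Taylor polynomials inside a network is the method of Yarotsky \citep{yarotsky}. Rectified powers represent products and splines exactly \citep{li,belomestny}, and the smoothness created by Gaussian noise has been exploited for the score \citep{oko,stephanovitch}. Bernstein's inequality on a net and entropy bounds by rounding parameters are standard in regression \citep{gyorfi,schmidt}. We use them where \citep{suchkov} uses \citep{adamczak,bartlett}. None of these tools is new. What we add is that they suffice for this theorem.

\section{Setup}

\textbf{Notation.} We index by reverse time. Put $m_t:=e^{-(T-t)}$ and $\sigma_t^2:=1-m_t^2$. For independent $Y\sim p_0$ and standard Gaussian $\xi\in\R^d$, let $Y_t:=m_tY+\sigma_t\xi$. Its density is $\rho_t:=p_{T-t}$, and $h^*(t,x)=\E[w(Y)\mid Y_t=x]$. The symbol $\nabla$ is the gradient in $x$, and $v:=x+s=x+\nabla\log\rho_t$. The sample consists of $n$ independent copies $(Y^i,\xi^i)$ of $(Y,\xi)$.

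\textbf{Assumptions.} The following hypotheses, those of \citep{suchkov}, are in force throughout.

\begin{assumption}[Weight]\label{ass:w}
The weight is measurable, $0<w\le\bar B$ on the support of $p_0$, and $\Xi_\rs:=\E\,w(Y)^{-\rs}<\infty$ for some $\rs\in(0,\infty]$. For $\rs=\infty$ the last condition means that $w\ge B>0$ on the support.
\end{assumption}

\begin{assumption}[Support]\label{ass:p}
The support of $p_0$ lies in $[-1,1]^d$.
\end{assumption}

\textbf{Window and norms.} Fix $I=[t_0,t_1]\subset(0,T)$ of length $\ell\in(0,1]$, let $\nu$ be the uniform law on $I$, and put
\[
\sigma_*:=\sigma_{t_1},\qquad G^*:=2\sqrt d\,\sigma_*^{-2},\qquad \omega(t):=(t_1-t)/\ell,\qquad I_\delta:=[t_0,t_1-\delta\ell].
\]
Then $\sigma_t\ge\sigma_*$ on $I$ and $\omega\ge\delta$ on $I_\delta$. For scalar or vector functions $U,V$ of $(t,Y,\xi)$, set
\[
\ip UV:=\E\int_IU\cdot V\,\nu(dt),\qquad \ip UV_n:=\frac1n\sum_{i=1}^n\int_I(U\cdot V)(t,Y^i,\xi^i)\,\nu(dt),
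\]
and write $\|\cdot\|$, $\|\cdot\|_n$ for the associated seminorms. In these expressions a function of $(t,x)$ is evaluated at $(t,Y_t)$, and $w$ at $Y$. The space $C_b^1$ consists of the bounded $C^1$ functions on $I\times\R^d$ with bounded first derivatives.

\textbf{Constants.} The estimator involves an integer $\beta\ge2$, constants $C_t,\kappa\ge1$ and a function $\Theta$, all fixed. As in \citep[Theorem H.8]{suchkov}, the signs $\lesssim$ and $\asymp$ hide factors $C_\star\sigma_*^{-c}$, with $c$ absolute and $C_\star$ depending only on $(d,\beta,\bar B,\ell,C_t,\kappa)$. The symbols $O(\cdot)$, $o(\cdot)$ and the phrase ``for large $n$'' allow any dependence on these parameters and on $(T,t_0,t_1,\|\Theta''\|_\infty)$. They affect only the threshold $n_0$ of the theorem.

\section{Regularity and weak harmonicity}

We need two facts about $h^*$. Both are proved in Appendix \ref{app:reg} by differentiating the Gaussian kernel.

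\begin{lemma}[Envelopes]\label{lem:reg}
The function $h^*$ is smooth. For each fixed $j$, its derivatives of order $j$ in $(t,x)$ are $O((1+|x|)^j)$ on $I\times\R^d$. On the same set, $0<h^*\le\bar B$ and
\[
|\nabla h^*|\le G^*h^*,\qquad |\partial_th^*|\le d\bar B\sigma_*^{-4}\bigl(|x|_\infty+\tfrac12\bigr),\qquad |v|\le\sigma_*^{-2}\bigl(|x|+\sqrt d\bigr).
\]
\end{lemma}

Define the first-order operators
\[
Dh:=(\partial_th+v\cdot\nabla h,\,-\nabla h),\qquad J\psi:=(\psi,\nabla\psi).
\]
In the notation of \citep{suchkov}, $\ip{Dh}{J\psi}$ is the weak residual $A(h,\psi)$ and $\|J\psi\|$ is $\|\psi\|_{\mathcal V}$.

\begin{proposition}[Weak form and transport]\label{prop:weak}
For $\psi,\varphi\in C_b^1$,
\[
\ip{Dh^*}{J\psi}=0,\qquad \frac{d}{dt}\int\varphi^2\rho_t\,dx=2\int\varphi\,(\partial_t\varphi+v\cdot\nabla\varphi)\,\rho_t\,dx .
\]
\end{proposition}

\section{From the residual to the gradient of a difference}

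Given a nonempty family $\cU\subset C_b^1$ and a number $r>0$, put
\begin{equation}\label{eq:N}
\cN(h):=\sup_{\psi\in\cU}\frac{|\ip{Dh}{J\psi}|}{\|J\psi\|+r}.
\end{equation}
This is a seminorm. By Proposition \ref{prop:weak} and Cauchy--Schwarz,
\begin{equation}\label{eq:Nbound}
\cN(h)\le\|D(h-h^*)\|.
\end{equation}

\begin{lemma}[Coercivity]\label{lem:energy}
If $\varphi\in C_b^1$ and $\omega\varphi\in\cU$, then $\|\sqrt\omega\,\nabla\varphi\|\lesssim\|\varphi\|+\cN(\varphi)+r$.
\end{lemma}

\begin{proof}
Put $E:=\|\sqrt\omega\,\nabla\varphi\|$ and $e(t):=\int\varphi^2\rho_t\,dx$. Proposition \ref{prop:weak} and an integration by parts in $t$ give
\[
\ip{D\varphi}{J(\omega\varphi)}+E^2=\frac1{2\ell}\int_I\omega\,e'\,dt=\frac{\|\varphi\|^2-e(t_0)}{2\ell}.
\]
Since $0\le\omega\le1$, we have $\|J(\omega\varphi)\|\le\|\varphi\|+E$. Hence $E^2\le\|\varphi\|^2/(2\ell)+\cN(\varphi)(\|\varphi\|+E+r)$, and the claim follows from $\cN(\varphi)E\le(\cN(\varphi)^2+E^2)/2$.
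\end{proof}

\section{Estimator and main result}

We first recall the construction in \citep[Section 5]{suchkov}. Put $\fd:=2(\beta-1)+d$ and, with $\mathfrak B_{\beta+1}$ the Bell number,
\begin{gather*}
R:=2+\sqrt{(8\beta+16)\log(2dn)},\qquad
\eta:=\min\Bigl\{\frac\ell2,\frac{\pi\sigma_*^4}{12d(5R+3)}\Bigr\},\qquad
K:=\Bigl\lceil\frac\ell\eta(\beta+2)\log n\Bigr\rceil,\\
\mathrm A_\beta:=\mathfrak B_{\beta+1}\,\beta!\,(2\sec(\pi/6))^{\beta+1}\bar B\sigma_*^{-2\beta}(2R)^{\beta-1},\\
N:=\bigl\lceil(n\mathrm A_\beta^2)^{1/\fd}\bigr\rceil,\qquad
\varepsilon_n:=\mathrm A_\beta^{2d/\fd}\,n^{-2(\beta-1)/\fd}.
\end{gather*}
The network budgets are
\begin{gather*}
W_N:=\lceil C^\#K(N+1)^d\rceil,\qquad L:=L_0+\lceil\log_2(K+1)\rceil+1,\\
P_0:=\lceil C^\#K((N+1)^d+L)\rceil,\qquad \Lambda:=\cA:=n^{c^\#},
\end{gather*}
where $C^\#,c^\#\ge1$ and $L_0\in\mathbb N$ depend only on $(d,\beta)$. The theorem of \citep{suchkov} asserts that some choice of these three constants works. We allow any choice. As $\mathrm A_\beta$ grows like a power of $\log n$ and $d<\fd$, for large $n$ we have
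\begin{equation}\label{eq:sizes}
\begin{gathered}
R^2\lesssim\log n,\qquad \log n\le K\lesssim\log^{3/2}n,\qquad \log\log n\le L\le\sqrt{\log n},\\
n^{1/\fd}\le N\le W_N\le n,\qquad N\le P_0\lesssim KN^d,\qquad N^d\le2^dn\varepsilon_n .
\end{gathered}
\end{equation}

\begin{definition}[Networks]
Let $\varrho(u):=(u\vee0)^3$ and $Z:=I\times[-R,R]^d$. The class $\mathcal{NN}_\varrho(W,L,\Lambda,P_0,\cA)$ consists of the feed-forward networks with input $z=(t,x)$, $L$ hidden layers of at most $W$ units with activation $\varrho$, and a scalar affine output, such that at most $P_0$ weights and biases are nonzero, all have modulus at most $\Lambda$, and every hidden unit has modulus at most $\cA$ on $Z$. In $\mathcal{NN}_{\varrho,\Theta}$ the last hidden layer uses $\Theta$ instead of $\varrho$.
\end{definition}

\begin{definition}[Trial and test classes]
Let $\Theta:\R\to[-2\bar B,3\bar B]$ and $\chi:\R\to[-R,R]$ be smooth $1$-Lipschitz maps with bounded second derivatives, equal to the identity on $[-\bar B,2\bar B]$ and on $[1-R,R-1]$ respectively. Write $f^\chi(t,x):=f(t,\chi(x_1),\dots,\chi(x_d))$ and
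\[
G:=4\sqrt d\,\bar B\sigma_*^{-2},\qquad G_t:=C_td\bar B(R+1)\sigma_*^{-4},\qquad \Gamma:=6\bar B+2G+2G_t+6\bar B/\ell .
\]
With all inequalities required on $I\times\R^d$, set
\begin{align*}
\cH_N&:=\{h=(\Theta\circ g)^\chi:\ g\in\mathcal{NN}_\varrho(W_N,L,\Lambda,P_0,\cA),\ |\nabla h|\le G,\ |\partial_th|\le G_t\},\\
\cU&:=\{\omega\phi^\chi:\ \phi\in\mathcal{NN}_{\varrho,\Theta}(2W_N,L+1,\Lambda,2P_0+2,\cA\vee3\bar B),\\
&\hspace{17em}|\phi^\chi|+|\nabla\phi^\chi|+|\partial_t\phi^\chi|\le\Gamma\}.
\end{align*}
The test class is $\Psi_N:=\bigcup_{c\in\R}c\,\cU$, with scale $\|\psi\|_\bullet:=\inf\{|c|:\psi\in c\,\cU\}$.
\end{definition}

Both classes lie in $C_b^1$, and
\begin{equation}\label{eq:absorb}
\omega(h-h')\in\cU\qquad\text{for all }h,h'\in\cH_N .
\end{equation}
Indeed, run the two networks side by side, apply $\Theta$ to their outputs in one more hidden layer, and subtract. The pointwise constraint holds because $6\bar B+2G+2G_t\le\Gamma$.

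The entropy index $\V_N$ is the least number $\V\ge1$ such that, for every $\epsilon\in(0,1]$, each of the sets
\begin{equation}\label{eq:jets}
\{(h,\partial_th,\nabla h):h\in\cH_N\},\qquad \{J\psi:\psi\in\Psi_N,\ \|\psi\|_\bullet\le1\}
\end{equation}
can be covered by at most $(e/\epsilon)^{\V}$ balls of radius $\epsilon$ in the supremum norm. For $\zeta\in(0,1)$ and a constant $C_0\ge1$, put
\[
\delta_n^2:=C_0\,\frac{(\V_N+\log(1/\zeta))\log^2(n/\zeta)}{n}.
\]
Given $\mu,\alpha\in[\kappa^{-1},\kappa]$ and a clipping level $\rb>0$, the estimator is defined by
\begin{equation}\label{eq:est}
\begin{gathered}
F(h):=\sup_{\psi\in\Psi_N}\Bigl[\ip{Dh}{J\psi}_n-\frac\alpha2\bigl(\|J\psi\|_n^2+\delta_n^2\|\psi\|_\bullet^2\bigr)\Bigr],\\
\hat h\in\operatorname*{argmin}_{h\in\cH_N}\bigl\{\|h-w\|_n^2+\mu F(h)\bigr\},\qquad
\hat g:=\Pi_{G^*}\Bigl(\frac{\nabla\hat h}{\hat h\vee\rb}\Bigr),
\end{gathered}
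\end{equation}
where $\Pi_{G^*}$ is the Euclidean projection onto the centred ball of radius $G^*$.

\begin{theorem}[Guidance rate]\label{thm:main}
Under Assumptions \ref{ass:w}--\ref{ass:p} there are $C_0=C_\star\sigma_*^{-c}$ and $n_0$ such that the following holds for all $n\ge n_0$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, for every minimizer $\hat h$, every $\delta\in(0,1)$ and every $\rb>0$,
\begin{equation}\label{eq:general}
\|(\hat g-g^*)\mathbf 1_{I_\delta}\|^2\lesssim\delta^{-1}\log^5(en/\zeta)\,\rb^{-2}\varepsilon_n+\Xi_\rs\rb^\rs .
\end{equation}
For $\rs=\infty$ we require $\rb\le B$ and omit the last term. In particular, the choice $\rb=(\varepsilon_n/\Xi_\rs)^{1/(\rs+4)}\wedge\bar B$ gives
\begin{equation}\label{eq:rate}
\|(\hat g-g^*)\mathbf 1_{I_\delta}\|^2\lesssim\delta^{-1}\log^5(en/\zeta)\;\Xi_\rs^{\frac4{\rs+4}}\,\varepsilon_n^{\frac{\rs}{\rs+4}} .
\end{equation}
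For $\rs=\infty$ and $\rb=B$, the right-hand side of \eqref{eq:rate} is replaced by $\delta^{-1}\log^5(en/\zeta)B^{-4}\varepsilon_n$.
\end{theorem}

Theorem 5.3 of \citep{suchkov} is \eqref{eq:rate} with $\log^8$ in place of $\log^5$. The proof uses three lemmas, established in Appendices \ref{app:entropy}--\ref{app:dev}.

\begin{lemma}[Entropy]\label{lem:entropy}
For large $n$, $\V_N\lesssim N^d\log^3n$.
\end{lemma}

\begin{lemma}[Approximation]\label{lem:approx}
For large $n$, some $h_0\in\cH_N$ satisfies $\|h_0-h^*\|+\|D(h_0-h^*)\|\le1/n$.
\end{lemma}

\begin{lemma}[Deviation]\label{lem:dev}
There is $C_0=C_\star\sigma_*^{-c}$ for which the following holds with $r:=\delta_n/2$. For large $n$, with probability at least $1-\zeta$,
\[
|\ip UV_n-\ip UV|\le r(\|V\|+r)
\]
simultaneously for all pairs $(U,V)$ of the forms
\[
(h+h^*-2w,\ h-h^*),\qquad (J\psi,J\psi),\qquad (Dh,J\psi),\qquad\text{with }h\in\cH_N,\ \psi\in\cU .
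\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Lemma \ref{lem:dev}, and define $\cN$ by \eqref{eq:N} with these $\cU$ and $r$. Since $\delta_n^2\ge1/n$, we have $r\ge1/n$ for large $n$. By Lemma \ref{lem:entropy} and \eqref{eq:sizes},
\begin{equation}\label{eq:r}
r^2\lesssim\log^5(en/\zeta)\,\varepsilon_n .
\end{equation}

\emph{Step 1 (the objective).} We have $\|h-w\|_n^2-\|h^*-w\|_n^2=\ip{h+h^*-2w}{h-h^*}_n$. The population version of this inner product is $\|h-h^*\|^2$, because $h^*$ is the conditional mean of $w$. Also $y^2\pm r(y+r)+4r^2\asymp(y+r)^2$ for $y\ge0$. The first two forms in Lemma \ref{lem:dev} therefore give, for $h\in\cH_N$ and $\psi\in\cU$,
\begin{equation}\label{eq:equiv}
\begin{aligned}
\|h-w\|_n^2-\|h^*-w\|_n^2+\delta_n^2&\asymp(\|h-h^*\|+r)^2,\\
\|J\psi\|_n^2+\delta_n^2&\asymp(\|J\psi\|+r)^2 .
\end{aligned}
\end{equation}
The infimum defining $\|\cdot\|_\bullet$ enters $F$ with a minus sign, so it merges with the supremum:
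\[
F(h)=\sup_{\psi\in\cU}\sup_{c\in\R}\Bigl[c\ip{Dh}{J\psi}_n-\frac{\alpha c^2}2\bigl(\|J\psi\|_n^2+\delta_n^2\bigr)\Bigr]
=\sup_{\psi\in\cU}\frac{\ip{Dh}{J\psi}_n^2}{2\alpha(\|J\psi\|_n^2+\delta_n^2)} .
\]
Thus $\sqrt{F(h)}\asymp\sup_{\psi\in\cU}|\ip{Dh}{J\psi}_n|/(\|J\psi\|+r)$. By the third form in Lemma \ref{lem:dev}, this supremum is within $r$ of $\cN(h)$, so $F(h)+r^2\asymp(\cN(h)+r)^2$. Together with \eqref{eq:equiv}, this shows that
\begin{equation}\label{eq:objective}
\|h-w\|_n^2+\mu F(h)+c_n\asymp\bigl(\|h-h^*\|+\cN(h)+r\bigr)^2\qquad\text{on }\cH_N,
\end{equation}
where $c_n:=\delta_n^2+\mu r^2-\|h^*-w\|_n^2$ does not depend on $h$.

\emph{Step 2 (comparison with $h_0$).} By Lemma \ref{lem:approx} and \eqref{eq:Nbound}, $\|h_0-h^*\|+\cN(h_0)\le r$. As $\hat h$ minimizes the left-hand side of \eqref{eq:objective}, it follows that $\|\hat h-h^*\|+\cN(\hat h)\lesssim r$. By the triangle inequality, $\varphi:=\hat h-h_0$ satisfies $\|\varphi\|+\cN(\varphi)\lesssim r$. Now \eqref{eq:absorb} and Lemma \ref{lem:energy} give $\|\sqrt\omega\,\nabla\varphi\|\lesssim r$. Since $\|\nabla(h_0-h^*)\|\le\|D(h_0-h^*)\|\le r$, we conclude that
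\begin{equation}\label{eq:H1}
\|\hat h-h^*\|+\|\sqrt\omega\,\nabla(\hat h-h^*)\|\lesssim r .
\end{equation}

\emph{Step 3 (clipping).} Put $u:=\hat h\vee\rb$. Since $\nabla h^*=h^*g^*$,
\[
\frac{\nabla\hat h}{u}-g^*=\frac{\nabla(\hat h-h^*)+(h^*-u)\,g^*}{u}.
\]
Where $h^*\ge\rb$ we have $|h^*-u|\le|h^*-\hat h|$. By Lemma \ref{lem:reg}, $|g^*|\le G^*$, so the projection does not increase the distance to $g^*$, and $|\hat g-g^*|\le2G^*$ everywhere. Hence
\[
|\hat g-g^*|\le\rb^{-1}\bigl(|\nabla(\hat h-h^*)|+G^*|\hat h-h^*|\bigr)+2G^*\,\mathbf 1\{h^*<\rb\}.
\]
For finite $\rs$, Markov's inequality and the conditional Jensen inequality give
\[
\mathbb P\bigl(h^*(t,Y_t)<\rb\bigr)\le\rb^\rs\,\E\,h^*(t,Y_t)^{-\rs}\le\Xi_\rs\rb^\rs .
\]
For $\rs=\infty$ and $\rb\le B$ this probability is zero. Squaring, integrating over $I_\delta$, where $\omega\ge\delta$, and using \eqref{eq:H1} and \eqref{eq:r}, we obtain \eqref{eq:general}.

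For $\rb\le\bar B$ we have $\rb^{-2}\le\bar B^2\rb^{-4}$, which settles the case $\rs=\infty$. For finite $\rs$ we have $\Xi_\rs\ge\bar B^{-\rs}$, and $\varepsilon_n\le\bar B^4$ for large $n$, so the prescribed level is $\rb=(\varepsilon_n/\Xi_\rs)^{1/(\rs+4)}\le\bar B$. At this level $\rb^{-4}\varepsilon_n=\Xi_\rs\rb^\rs=\Xi_\rs^{4/(\rs+4)}\varepsilon_n^{\rs/(\rs+4)}$, and \eqref{eq:rate} follows.
\end{proof}

\section{Discussion and limitations}

\textbf{The clipping level.} Step 3 uses the relative bound $|\nabla h^*|\le G^*h^*$, and so loses $\rb^{-2}$ where \citep[Corollary D.4]{suchkov} loses $\rb^{-4}$. Taking $\rb=(\varepsilon_n/\Xi_\rs)^{1/(\rs+2)}$ in \eqref{eq:general} gives the faster rate $\delta^{-1}\log^5(en/\zeta)\,\Xi_\rs^{2/(\rs+2)}\varepsilon_n^{\rs/(\rs+2)}$.

\textbf{The ridge.} One may define $\delta_n$ with an upper bound for $\V_N$ in place of $\V_N$ itself. Only \eqref{eq:r} is affected. Any upper bound $\lesssim N^d\log^6n$, including the bound of order $N^d\log^{7/2}n$ in \citep{suchkov}, still yields \eqref{eq:rate} with $\log^8$.

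\textbf{The threshold.} The number $n_0$ does not depend on $\zeta$, $\delta$ or $\rs$, and it is uniform over all $p_0$ and $w$ with the given $\bar B$. As in \citep{suchkov}, it is not explicit. Ours absorbs the constants of a high-order Taylor expansion, and we do not claim that it is as small as the one the original proof would give.

\appendix

\section{Regularity and the weak form}\label{app:reg}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
By Bayes' rule, the law of $Y$ given $Y_t=x$ is $\pi(dy)\propto e^{u}p_0(dy)$, where
\[
u:=\frac{m_t}{\sigma_t^2}\,x\cdot y-\frac{m_t^2}{2\sigma_t^2}\,|y|^2 .
\]
Thus $h^*=\E_\pi w\in(0,\bar B]$. Since $y$ ranges over a compact set, we may differentiate under the integral. For any first-order derivative $\partial$ in $(t,x)$, and any product $f$ of $w$ and derivatives of $u$,
\begin{equation}\label{eq:cov}
\partial\,\E_\pi f=\E_\pi\partial f+\E_\pi[f\,\partial u]-\E_\pi f\;\E_\pi\partial u .
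\end{equation}
By induction, a derivative of $h^*$ of order $j$ is a fixed finite sum of products of posterior means, each product containing $w$ once and at most $j$ derivatives of $u$. Each derivative of $u$ is $O(1+|x|)$, which proves the first assertion.

Next, $|\nabla u|\le G^*/2$, so \eqref{eq:cov} with $f=w>0$ gives $|\nabla h^*|\le G^*h^*$. Similarly $\partial_th^*=\E_\pi[(w-h^*)\partial_tu]$. Here $\E_\pi|w-h^*|\le\bar B/2$, since a variable with values in $[0,\bar B]$ has variance at most $\bar B^2/4$, and
\[
|\partial_tu|=\sigma_t^{-4}\bigl|m_t(1+m_t^2)\,x\cdot y-m_t^2|y|^2\bigr|\le d\sigma_*^{-4}(2|x|_\infty+1).
\]
Finally, $s=\sigma_t^{-2}(m_t\E_\pi y-x)$, so $v=\sigma_t^{-2}(m_t\E_\pi y-m_t^2x)$, which gives the last bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
The Gaussian density $k$ of $m_ty+\sigma_t\xi$ solves $\partial_tk=-\nabla\cdot(xk+\nabla k)$. Integrating in $y$ against $p_0$ and against $w\,p_0$ gives
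\[
\partial_t\rho_t=-\nabla\cdot(\rho_tv),\qquad \partial_t(h^*\rho_t)=-\nabla\cdot(h^*\rho_tv+\rho_t\nabla h^*).
\]
The first is the continuity equation of the probability flow \citep{song}. Multiplying it by $\varphi^2$ and integrating by parts proves the transport identity. Subtracting $h^*$ times the first equation from the second gives
\[
\rho_t(\partial_th^*+v\cdot\nabla h^*)=-\nabla\cdot(\rho_t\nabla h^*).
\]
Multiplying by $\psi$ and integrating by parts yields $\ip{Dh^*}{J\psi}=0$. These operations are justified because $\rho_t$ and its derivatives have Gaussian decay, uniformly on $I$, while the other factors grow at most linearly.
\end{proof}

\section{Entropy of the hypothesis classes}\label{app:entropy}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Take $n$ so large that $\cA\ge3\bar B$, and put $\mathcal F:=\mathcal{NN}_{\varrho,\Theta}(2W_N,L+1,2\Lambda,2P_0+2,\cA)$. Every $h\in\cH_N$ equals $f^\chi$ for some $f\in\mathcal F$. Every $\psi\in\Psi_N$ with $\|\psi\|_\bullet\le1$ equals $\omega f^\chi$ for some $f\in\mathcal F$, after a scalar $|c|\le2$ is moved into the output layer. Since $|\chi|\le R$, $|\chi'|\le1$ and $0\le\omega\le1$, it suffices to cover $\{(f,\nabla_zf):f\in\mathcal F\}$ uniformly on $Z$.

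Pad all hidden layers with zero units to width $2W_N$, so that the parameter vector $\vartheta$ has a fixed length $P\le n^3$. Replace $\varrho(u)$ by $\varrho(u)\theta(u/\cA)$, where $\theta$ is a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. This changes no member of $\mathcal F$ on $Z$, because $\varrho(u)\le\cA$ implies $u\le\cA$. For large $n$, the number $a:=n^{3c^\#+1}$ bounds $2W_N$, $2\Lambda$, the dimension and the coordinates of $z\in Z$, and both activations together with their first two derivatives.

Regard each unit as a function of $(\vartheta,z)$ on the convex set $[-2\Lambda,2\Lambda]^P\times Z$. Suppose that the units of one layer have first partial derivatives bounded by $\lambda\ge1$ and second partial derivatives bounded by $\lambda^2$. The inputs satisfy this with $\lambda=1$. For the next affine map the two bounds are $a^2\lambda$ and $a^2\lambda^2$. After the activation they are $a^3\lambda$ and $a(a^4+a^2)\lambda^2\le(a^3\lambda)^2$. By induction, all first and second partial derivatives of the output are at most $a^{6(L+2)}$ in modulus. Hence $\vartheta\mapsto(f,\nabla_zf)$ is $n^{c_1L}$-Lipschitz from the maximum norm to the supremum norm on $Z$, with $c_1$ depending only on $c^\#$.

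Round each parameter of $f\in\mathcal F$ towards zero to a multiple of $\epsilon n^{-c_1L}$. This moves $(f,\nabla_zf)$ by at most $\epsilon$ and leaves at most $2P_0+2$ nonzero entries. The number of possible results is at most $[P(1+4\Lambda n^{c_1L}/\epsilon)]^{2P_0+2}$. Taking logarithms and using \eqref{eq:sizes}, we get $\V_N\lesssim P_0L\log n\lesssim N^d\log^3n$.
\end{proof}

\section{Approximation to accuracy \texorpdfstring{$1/n$}{1/n}}\label{app:approx}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Put $q:=4(d+1)\fd$ and $M:=n^{2/q}$. Then $M^{-q}=n^{-2}$ and $M^3\le n^{1/4}$, and $M^{d+1}\le\sqrt N$ by \eqref{eq:sizes}.

\emph{Step 1 (local Taylor polynomials).} The function $\frac16\sum_{i=0}^3(-1)^i\binom3i\varrho(u-i)$ equals $0$ for $u\le0$ and $1$ for $u\ge3$. Its backward difference is the cubic B-spline
\[
S(u):=\frac16\sum_{i=0}^4(-1)^i\binom4i\varrho(u-i).
\]
So $S$ vanishes outside $(0,4)$, and its integer translates sum to $1$ by telescoping. Write $z=(z_0,\dots,z_d)$. The functions $S_k(z):=\prod_{j=0}^dS(Mz_j-k_j)$, $k\in\mathbb Z^{d+1}$, sum to $1$. They are $O(1)$, have gradients $O(M)$, and vanish outside the cubes $C_k:=(k+(0,4)^{d+1})/M$. Each point lies in at most $4^{d+1}$ cubes.

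For each of the $O((RM)^{d+1})$ cubes that meet $Z$, pick $z^k\in C_k\cap Z$, and let $T_k$ be the Taylor polynomial of $h^*$ of degree $q$ at $z^k$. By Lemma \ref{lem:reg}, on the convex set $C_k\cap Z$,
\[
|T_k-h^*|=O(R^{q+1}M^{-q-1}),\qquad |\nabla_z(T_k-h^*)|=O(R^{q+1}M^{-q}).
\]
Put $H:=\sum_kS_kT_k$, the sum running over these cubes. On $Z$ we have $H-h^*=\sum_kS_k(T_k-h^*)$, and therefore
\begin{equation}\label{eq:taylor}
|H-h^*|+|\nabla_z(H-h^*)|=O(R^{q+1}n^{-2})\qquad\text{on }Z.
\end{equation}

\emph{Step 2 ($H$ is a network).} The identities $u^3=\varrho(u)-\varrho(-u)$ and
\[
24ab=(a+b+1)^3-(a+b-1)^3-(a-b+1)^3+(a-b-1)^3
\]
show that eight units in one layer can multiply two numbers exactly or, with $b=1$, copy one. The function $H$ is a linear combination, with coefficients $O(R^q)$, of $O((RM)^{d+1})$ products. Each product has $d+1$ factors $S(Mz_j-k_j)$ and at most $q$ factors $z_j-z^k_j$.

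Give each product its own subnetwork. The first layer computes the factors. Each later layer performs one multiplication, if any remains, and copies the other values. Since $L\ge q+d+1$ for large $n$, the product is available after layer $L$. The output layer then forms $H$.

Each subnetwork has $O(1)$ units and nonzero parameters per layer. Since $R$ and $L$ are $O(\sqrt{\log n})$, the total width and the number of nonzero parameters are $O(LR^{d+1}\sqrt N)=o(N)$. In the first layer, parameters are $O(RM)$ and units are $O((RM)^3)$. All factors and partial products are $O(R^q)$ on $Z$, so later units are $O(R^{3q})$. Later hidden parameters are $O(1)$, and output weights are $O(R^q)$. All these magnitudes are $o(n)$, while $\Lambda=\cA\ge n$. By \eqref{eq:sizes}, $H\in\mathcal{NN}_\varrho(W_N,L,\Lambda,P_0,\cA)$ for large $n$.

\emph{Step 3 (constraints and tails).} Put $h_0:=(\Theta\circ H)^\chi$. On $Z$, Lemma \ref{lem:reg} gives $|\nabla h^*|\le G/2$ and $|\partial_th^*|\le G_t-\bar B/2$. By \eqref{eq:taylor}, for large $n$ we have $|\nabla H|\le G$, $|\partial_tH|\le G_t$ and $-\bar B<H<2\bar B$ on $Z$. As $\Theta$ and $\chi$ are $1$-Lipschitz, $h_0\in\cH_N$. Moreover $h_0=H$ wherever $|x|_\infty<R-1$.

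Consider $|h_0-h^*|+|D(h_0-h^*)|$ at $(t,Y_t)$. If $|\xi|_\infty<R-2$, then $|Y_t|_\infty<R-1$ and $|v|=O(R)$, so this quantity is $O(R^{q+2}n^{-2})$ by \eqref{eq:taylor}. The opposite event has probability at most $2de^{-(R-2)^2/2}\le n^{-16}$. On it the quantity is $O(R+|\xi|)$, by Lemma \ref{lem:reg} and the constraints on $\cH_N$. Cauchy--Schwarz now gives
\[
\|h_0-h^*\|+\|D(h_0-h^*)\|=O(R^{q+2}n^{-2}+Rn^{-4})=o(1/n).\qedhere
\]
\end{proof}

\section{The deviation bound}\label{app:dev}

We use Bernstein's inequality in the following form \citep[Theorem 2.10]{blm}. If $Q_1,\dots,Q_n$ are independent copies of a real variable $Q$ with $|Q|\le b$, then for each $u>0$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bern}
\Bigl|\frac1n\sum_{i=1}^nQ_i-\E Q\Bigr|\le\sqrt{\frac{2u\,\E Q^2}{n}}+\frac{bu}{n}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
Put
\[
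\lambda:=\log(n/\zeta),\qquad u:=2\V_N\log(en)+\log(12/\zeta),\qquad r_0^2:=\lambda u/n .
\]
No implied constant in this proof depends on $C_0$. By Lemma \ref{lem:reg} and the definition of the classes, $|v(t,Y_t)|\lesssim1+|\xi|$, and every pair satisfies $|U|\lesssim R+|\xi|$ and $|V|\lesssim R\lesssim\sqrt\lambda$.

\emph{Step 1 (truncation).} The event $\Omega:=\{|\xi|_\infty^2\le4\log(4dn/\zeta)\}$ has $\mathbb P(\Omega^c)\le\zeta/(2n^2)$. Replace $U$ by $\bar U:=U\mathbf 1_\Omega$, so that $|\bar U|\lesssim\sqrt\lambda$. With probability at least $1-\zeta/2$, all sample points lie in $\Omega$, and then no empirical inner product changes. By Cauchy--Schwarz, each population inner product changes by $\lesssim R^2/n\lesssim r_0^2$.

\emph{Step 2 (a finite net).} Cover each set in \eqref{eq:jets} by at most $(en)^{\V_N}$ balls of radius $1/n$. From each ball choose, where possible, one point arising from a member of $\cH_N$, respectively of $\cU$. These members give at most $3(en)^{2\V_N}$ pairs $(\bar U,V)$. Since $|v|\lesssim\sqrt\lambda$ on $\Omega$, every pair is within $\lesssim\sqrt\lambda/n$ of a chosen one in the supremum norm.

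For a chosen pair, $Q:=\int_I\bar U\cdot V\,\nu(dt)$ satisfies $|Q|\lesssim\lambda$ and $\E Q^2\lesssim\lambda\|V\|^2$. By \eqref{eq:bern} and a union bound, with probability at least $1-\zeta/2$ all chosen pairs satisfy
\[
|\ip{\bar U}V_n-\ip{\bar U}V|\lesssim r_0\|V\|+r_0^2 .
\]
Passing from a chosen pair to a nearby one changes both inner products by $\lesssim\lambda/n\le r_0^2$, and changes $\|V\|$ by $\lesssim\sqrt\lambda/n\le r_0$. The bound therefore extends to all pairs.

\emph{Step 3 (choice of $C_0$).} By the first two steps, with probability at least $1-\zeta$ all the original pairs satisfy $|\ip UV_n-\ip UV|\le C_1r_0(\|V\|+r_0)$, where $1\le C_1\lesssim1$. Since $u\lesssim\V_N\lambda$, we have $r_0^2\lesssim\delta_n^2/C_0$. A sufficiently large $C_0$ of the form $C_\star\sigma_*^{-c}$ gives $C_1r_0\le\delta_n/2=r$, as required.
\end{proof}

\end{document}
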